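\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ax}[1]{\mathbf{#1}}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\lang}{\mathrm{lang}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\horn}{\mathrm{horn}}
\newcommand{\nand}{\mathrm{nand}}
\newcommand{\SigE}{\mathsf{NEXP}^{\mathsf{NP}}}
\newcommand{\PiE}{\mathsf{coNEXP}^{\mathsf{NP}}}

\begin{document}

\title{\textsc{The Complexity of Negative Introspection\\ under Relative Truth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal relativized Boolean algebras and ordered awareness frames validate the same formulas of knowledge and awareness (Piermont, 2019). This paper measures how far the two semantics separate once axioms are added, for a single agent who satisfies negative introspection about the formulas she is aware of. Every finitely axiomatized awareness logic with this property is in $\PiE$, and we construct one that is complete for that class. Others are complete for $\cc{PSPACE}$, $\cc{EXP}$, $\cc{NEXP}$ and $\cc{coNEXP}$. All five contain the truth axiom and have exactly the partitional frames, as do continuum many further logics. By contrast, every consistent frame-complete logic with truth and negative introspection is $\cc{coNP}$-complete.

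\bigskip
\noindent\emph{Key words: Relativized Boolean Algebras; Awareness Logics; Frame Incompleteness; Exponential Hierarchy.}
\end{abstract}

\section{Introduction}

A logic of knowledge is usually applied together with axioms that describe the agent at hand. In classical single-agent epistemic logic, one such axiom keeps all the others under control. Suppose a consistent normal logic contains negative introspection, $\neg Kp\to K\neg Kp$. Then, whatever else it contains:
\begin{itemize}
\item It is finitely axiomatizable and complete for a class of finite Kripke frames \cite{NT}. In particular, there are only countably many such logics.
\item It is $\cc{coNP}$-complete, and so no harder than propositional logic \cite{HRgap}.
\item If it contains the truth axiom, $Kp\to p$, it is $\ax{S5}$ or the logic of a single finite information cell \cite{Scroggs}.
\end{itemize}

Piermont \cite{P} introduced \emph{relativized Boolean algebras} (RBAs) as a semantics for statements that are defined only on a local domain. Equipped with an operator, they model knowledge under unawareness, and they validate the same formulas as his ordered frames \cite[Theorem 4]{P}. In this setting negative introspection is restricted to what the agent is aware of. The relevant axioms, as listed in \cite{P}, are
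\[
\ax{T}:\ Kp\to p,\qquad \ax{4}:\ Kp\to KKp,\qquad \ax{5A}:\ (\neg Kp\land Ap)\to K\neg Kp .
\]
Write $\ax{T5A}$ for the logic given by $\ax T$ and $\ax{5A}$, and $\ax{S5A}$ for its extension by $\ax 4$.

This paper asks how much of the agreement between algebras and frames survives the addition of axioms. It fails already at $\ax{T5A}$, and we determine exactly how hard a finitely axiomatized extension of $\ax{5A}$ can be.

\begin{ex}\label{ex:audit}
Let $p$ say that a firm's accounts contain an error. At $w_1$ an auditor knows $p$. She also considers possible a world $w_2$ where the error is present but the question has not occurred to her. At $w_2$ she envisages only $w_3$, where $p$ is undefined. So $R(w_1)=\{w_1,w_2\}$ and $R(w_2)=R(w_3)=\{w_3\}$.

The formulas in $p$ express six events, which form a modal RBA. Two, the constants, are defined everywhere. The other four are the subsets of the domain $\{w_1,w_2\}$, and knowledge sends the largest of them to $\{w_1\}$ and the rest to $\emptyset$. This algebra validates $\ax T$ and $\ax{5A}$. It refutes $\ax 4$, since $Kp$ holds at $w_1$ and $KKp$ does not. Yet every frame that validates $\ax T$ and $\ax{5A}$ is partitional, and so validates $\ax 4$. \qed
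\end{ex}

\subsection{Complexity}

Example \ref{ex:audit} shows that the interval from $\ax{T5A}$ to $\ax{S5A}$ is not a single point. All logics in it have the same frames, and both endpoints are $\cc{coNP}$-complete (Proposition \ref{prop:frames}). Proposition \ref{prop:many} shows that it contains continuum many logics, each determined by its finite algebras.

The main results are two matching bounds. Theorem \ref{thm:upper} shows that every finitely axiomatized logic containing $\ax{5A}$ is in $\PiE$, at the second level of the exponential hierarchy. Theorem \ref{thm:lower} shows that a fixed, finitely axiomatized logic between $\ax{T5A}$ and $\ax{S5A}$ is complete for this class. Thus $\PiE$ is what replaces the classical bound $\cc{coNP}$ when truth is relative. The two classes are different, by the nondeterministic time hierarchy theorem. The same construction gives logics in the interval that are complete for $\cc{PSPACE}$, $\cc{EXP}$, $\cc{NEXP}$ and $\cc{coNEXP}$.

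\subsection{Domains}

The lower bound uses the characteristic feature of an RBA, that each domain carries its own Boolean algebra.

\begin{ex}
Suppose each world stands for a constraint on three Boolean unknowns and carries their three addresses. Three arbitrary events can be chosen, world by world, so that their truth values meet every constraint. Suppose instead that the $j$th event must come from a domain whose events depend only on the $j$th address. To choose the events is then to choose three functions on addresses. An axiom saying that every such choice violates some constraint asserts that an exponentially large system has no solution. \qed
\end{ex}

This gives a universal quantifier over exponentially long strings. An existential quantifier in front of it comes from the choice of worlds, which a second axiom keeps consistent. The difficulty is that an axiom holds under all substitutions, and so cannot simply name the domains it is meant for. Lemma \ref{lem:rigid} shows that, in the models we build, a fixed formula recognizes them.

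Obtaining exponential hardness from functions with restricted arguments is an idea of Peterson and Reif \cite{PR}; see also \cite{BFL}. Describing large instances by circuits is likewise standard \cite{PY}. What is added here is that substitution into a fixed axiom of awareness performs this quantification.

\section{Awareness Logics}

\subsection{Preliminaries / Definitions}

Formulas are built from a countably infinite set $\PP$ of variables and the constant $1$ by $\neg$, $\land$, $A$ and $K$. The other connectives are abbreviations, and $\Diamond$ is $\neg K\neg$. Let $\PP(\phi)$ be the set of variables of $\phi$, and $\LL(Q)$ the set of formulas with variables in $Q\subseteq\PP$.

We recall the two semantics of \cite{P}. In an algebra $\langle RB,\land,\lor,\neg,0,1\rangle$, write $1_X=X\lor\neg X$ and $0_X=X\land\neg X$, and write $X\geq Y$ if $X\land Y=Y$. The algebra is an RBA if $\land$ and $\lor$ are idempotent, commutative, associative and mutually distributive, $\neg$ is an involution obeying De Morgan's laws, and
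\[
X\land 1=X,\qquad X\lor 1=1_X,\qquad X\land 0=0,\qquad \neg(X\land 1_Y)=\neg X\land 1_Y\ \text{ if } X\geq Y.
\]
The elements with a given \emph{local top} $1_X$ form a Boolean algebra, called a domain, and $1_{X\land Y}=1_X\land 1_Y$ \cite[Theorem 1 and Lemma 1]{P}. A \emph{modal RBA} (MRBA) also has an operator $f$ that preserves $1$, meets and every $0_X$, and satisfies $1_{f(X)}=1_X$. It interprets $K$ by $f$ and $A$ by $X\mapsto f(1_X)$. A formula is valid in an MRBA if its value under every assignment is a local top.

An \emph{ordered frame} is a preordered set $W$ with a serial relation $R$. It is \emph{partitional} if $R$ is an equivalence relation. A \emph{model over $Q$} gives each world sets $\val(w)\subseteq\lang(w)\subseteq Q$, with $\lang$ monotone in the preorder. When no preorder is mentioned, it is equality. Put
\[
\aw(w)=\lang(w)\cap\bigcap_{v\in R(w)}\lang(v).
\]
The formulas defined at $w$ are those of $\LL(\lang(w))$. Among these, $p$ is true if $p\in\val(w)$, the Boolean connectives are classical, $A\phi$ is true if $\PP(\phi)\subseteq\aw(w)$, and $K\phi$ is true if $A\phi$ is true and $\phi$ is true throughout $R(w)$. A formula is valid in a model if it is true wherever it is defined. It is valid in a frame if it is valid in every model over $\PP$ on that frame.

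Two further results of \cite{P} are used.
\begin{enumerate}[label=(P\arabic*)]
\item The formulas valid in all MRBAs are the formulas valid in all ordered frames \cite[Theorem 4]{P}. Call this set $\ax{AM}$.
\item For each frame, the pairs $(X,Y)$ with $X\subseteq Y\subseteq W$ form the \emph{concrete} MRBA. Meets are taken coordinatewise, $\neg(X,Y)=(Y\setminus X,Y)$, and $f(X,Y)=(\{w\in Y\mid R(w)\subseteq X\},Y)$. In a model, let the \emph{event} of $\phi$ be the pair formed by the set where it is true and the set where it is defined. If each variable is assigned its event, then each formula takes its event as value \cite[Proposition 5]{P}.
\end{enumerate}

A \emph{logic} is a set of formulas that contains $\ax{AM}$ and is closed under the rules used in \cite{P}: modus ponens, substitution, and from $\phi$ infer $A\phi\to K\phi$.\footnote{The appendix of \cite{P} proposes a Hilbert system for $\ax{AM}$. We start from the validities themselves, so nothing below depends on that system.} The least logic containing $\Lambda$ and $\xi$ is $\Lambda+\xi$. Thus
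\[
\ax{T5A}=\ax{AM}+\ax T+\ax{5A},\qquad \ax{S5A}=\ax{T5A}+\ax 4 .
\]
A logic is \emph{finitely axiomatized} if it is $\ax{AM}+\xi$ for some $\xi$, which may be a conjunction of several axioms. It is \emph{frame complete} if it is the set of validities of a class of ordered frames. Its complexity is that of its membership problem, under polynomial-time many-one reductions.

Say that a model over $Q$ \emph{supports} $\xi$ if every substitution instance of $\xi$ in $\LL(Q)$ is valid in it.

\begin{lem}\label{lem:support}
The validities of an MRBA form a logic. The formulas supported by a model are the validities of an MRBA, which is finite if the model is.
\end{lem}

\begin{lem}\label{lem:small}
Let $\Lambda$ be a logic containing $\ax{5A}$, and let $\phi\notin\Lambda$ have $n$ variables. Then $\phi$ is false at some world of a model over $\PP(\phi)$ that supports $\Lambda$ and has at most $3\cdot 32^n$ worlds.
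\end{lem}

The proofs are in the appendices. Together the lemmas say that a logic containing $\ax{5A}$ consists of exactly the formulas valid in the MRBAs that validate its axioms, and that finite MRBAs suffice. So our results about logics are also results about classes of MRBAs.

\subsection{Clusters}

A \emph{cluster over $Q$} is a non-empty set $U$ of worlds, each with two arbitrary sets $\aw(u),\val(u)\subseteq Q$. Every formula of $\LL(Q)$ is defined at every world. Truth is as above, except that $K\phi$ is true at $u$ if $\PP(\phi)\subseteq\aw(u)$ and $\phi$ is true throughout $U$. These are the awareness structures of Fagin and Halpern \cite{FH} with one information cell and with awareness generated by variables.

A cluster can be regarded as a model. Take as worlds the pairs $(u,S)$ with $S\subseteq Q$, and give $(u,S)$ the language $S$, the valuation $\val(u)\cap S$, and the successors $U\times\{S\cap\aw(u)\}$. By induction, a formula of $\LL(S)$ is true at $(u,S)$ iff it is true at $u$. So Lemma \ref{lem:support} applies to clusters. Every cluster supports $\ax T$. It also supports $\ax{5A}$: if $\neg K\phi\land A\phi$ holds at $u$, then $\phi$ fails somewhere, so $\neg K\phi$ holds everywhere and $K\neg K\phi$ holds at $u$.

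The \emph{region} of $\phi$ is the set $[\phi]$ of worlds where $A\phi$ holds. It is the intersection of the regions of the variables of $\phi$, with $[1]=U$. The \emph{$S$-type} of $u$ is the pair $(\aw(u)\cap S,\val(u)\cap S)$, and its \emph{type} is its $Q$-type. Within a given cluster, the truth value of a formula of $\LL(S)$ at $u$ depends only on the $S$-type of $u$. Conversely, for finite $S$, every Boolean function of the $S$-type is expressed by a formula whose set of variables is exactly $S$.

Write $\chi^A$ for $A\chi\to\chi$, and call such formulas \emph{guarded}. The next lemma is proved in Appendix \ref{app:can}.

\begin{lem}\label{lem:cluster}
Let $\Lambda$ be obtained by adding guarded axioms to $\ax{T5A}$. Then $\phi\notin\Lambda$ iff $\phi$ is false at some world $r$ of a cluster over $\PP(\phi)$ that supports those axioms. The cluster can be chosen so that distinct worlds have distinct types and $\aw(u)\subseteq\aw(r)$ for all $u$.
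\end{lem}

\section{Frames}

The formulas $A\psi\leftrightarrow K(\psi\lor\neg\psi)$ and $KA\psi\leftrightarrow KK(\psi\lor\neg\psi)$ belong to $\ax{AM}$. Hence
\begin{equation}\label{eq:ka}
A\psi\to KA\psi\ \in\ \ax{S5A}.
\end{equation}
So with positive introspection the agent knows that she is aware, and the classical picture is recovered.

\begin{prop}\label{prop:frames}
\begin{enumerate}[label=(\roman*)]
\item An ordered frame validates $\ax{T5A}$ iff it is partitional, and it then validates $\ax{S5A}$.
\item There are countably many logics containing $\ax{S5A}$. The consistent ones are $\cc{coNP}$-complete, and so is $\ax{T5A}$.
\end{enumerate}
In particular, every consistent frame-complete logic containing $\ax{T5A}$ is $\cc{coNP}$-complete.
\end{prop}

\begin{proof}
(i) A model in which every variable is defined everywhere is a Kripke model in which $A\phi$ is always true. So $\ax T$ and $\ax{5A}$ force $R$ to be reflexive and Euclidean, hence an equivalence relation. Conversely, on a partitional frame $\aw$ is constant on each cell, and $K\phi$ says that $\phi$ is defined and true throughout the cell. Thus every model on it supports $\ax T$, $\ax 4$ and $\ax{5A}$. Part (ii) reduces to Scroggs's theorem and is proved in Appendix \ref{app:other}.
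\end{proof}

\begin{prop}\label{prop:many}
There are continuum many logics between $\ax{T5A}$ and $\ax{S5A}$. Each has exactly the partitional frames, and none strictly below $\ax{S5A}$ is frame complete.
\end{prop}

\begin{proof}
The second sentence follows from Proposition \ref{prop:frames}(i). For the first we find an independent family of axioms, in the manner of \cite{Fine}. For $k\geq2$ let
\[
\theta_k=\Big(K\bigvee_{i=1}^k Ap_i\ \to\ \bigvee_{j=1}^k K\bigvee_{i\neq j}Ap_i\Big)^A .
\]
By \eqref{eq:ka}, $\theta_k\in\ax{S5A}$. Let $U_k$ be a cluster over $\{p_1,\dots,p_k\}$ with worlds $r,u_1,\dots,u_k$, where $r$ is aware of every variable and $\aw(u_i)=\{p_i\}$. Its regions are $U_k$, $\{r\}$ and the sets $\{r,u_i\}$. An instance of $\theta_l$ fails in $U_k$ iff the $l$ regions concerned cover $U_k$ and none can be omitted. For $l\geq2$ such a cover exists iff $l=k$. So $U_k$ supports every $\theta_l$ except $\theta_k$, and distinct sets of these axioms give distinct extensions of $\ax{T5A}$.
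\end{proof}

All but countably many of these logics are undecidable. We therefore turn to finitely axiomatized ones.

\section{An Upper Bound}

By Lemma \ref{lem:small}, a non-theorem has a countermodel of exponential size. Its algebra may be doubly exponential, but the elements of that algebra can be recognized efficiently. For this we use a version of the awareness bisimulations of van Ditmarsch, French, Vel\'azquez-Quesada and W\'ang \cite{DFVW}.

\begin{thm}\label{thm:upper}
Every finitely axiomatized logic containing $\ax{5A}$ is in $\PiE$. Indeed, so is the problem of deciding, given both $\xi$ and $\phi$, whether $\phi\in\ax{AM}+\ax{5A}+\xi$.
\end{thm}

\begin{proof}
Let $Q=\PP(\phi)$ and $n=|Q|$. Guess a model $M$ over $Q$ with at most $3\cdot32^n$ worlds, and check that $\phi$ is false at one of them. By Lemmas \ref{lem:support} and \ref{lem:small}, it remains to test whether $M$ supports $\ax{5A}\land\xi$.

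For $S\subseteq Q$ let $W_S=\{w\mid S\subseteq\lang(w)\}$. For $w,w'\in W_S$, write $w\equiv_S w'$ if they agree on $\LL(S)$. Since $M$ is finite, the events of formulas whose set of variables is $S$ are exactly the pairs $(X,W_S)$ with $X$ a union of $\equiv_S$-classes.

To compute these classes, form a transition system whose states are the pairs $(w,S)$ with $w\in W_S$. Label $(w,S)$ by $(S,\aw(w)\cap S,\val(w)\cap S)$, and give it the successors $(v,S\cap\aw(w))$ for $v\in R(w)$. We claim that $w\equiv_S w'$ iff $(w,S)$ and $(w',S)$ are bisimilar.

Bisimilar states agree on $\LL(S)$, by induction on formulas for all $S$ at once. Conversely, let $w\equiv_S w'$. The labels agree; put $S'=S\cap\aw(w)$. Suppose some $v\in R(w)$ were $\equiv_{S'}$-equivalent to no member of $R(w')$. Then some $\psi\in\LL(S')$ would be false at $v$ and true throughout $R(w')$, and $K\psi$ would separate $w$ from $w'$. By symmetry, the relations $\equiv_S$ together form a bisimulation. This proves the claim, so partition refinement computes all the $\equiv_S$ in time $2^{O(n)}$.

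By (P2), a failure of support is witnessed by one event $(X,W_S)$ of the above kind for each variable of $\ax{5A}\land\xi$. The witness is checked by evaluating that formula in the concrete MRBA, in time polynomial in $2^n$ and the length of $\xi$. So one exponentially long query to an $\cc{NP}$ oracle decides support, and non-membership is in $\SigE$.
\end{proof}

\section{Lower Bounds}

\subsection{Networks}

Let $\rho(q_1,q_2,q_3)$ be one of the formulas
\[
\imp:\ q_1\to q_3,\qquad \horn:\ (q_1\land q_2)\to q_3,\qquad \nand:\ q_3\leftrightarrow\neg(q_1\land q_2).
\]
For $m\geq3$, call the strings in $\{0,1\}^m$ \emph{addresses} and those in $\{0,1\}^{m-2}$ \emph{labels}. Two addresses are distinguished, $a_\top=1^m$ and $a_\bot=10^{m-1}$. Each label $\ell$ has two addresses of its own, $00\ell$ and $01\ell$.

A \emph{network} is a non-empty set $G$ of triples of addresses, presented by a Boolean circuit with $3m$ inputs. A \emph{solution} is a map $g$ from addresses to $\{0,1\}$ such that $g(a_\top)=1$, $g(a_\bot)=0$, and $\rho(g(a_1),g(a_2),g(a_3))$ holds for all $(a_1,a_2,a_3)\in G$. A map $h$ from labels to $\{0,1\}$ \emph{blocks} $G$ if no solution satisfies $g(0\,h(\ell)\,\ell)=1$ for all $\ell$. The following is a routine form of the Cook--Levin theorem, proved in Appendix \ref{app:other}.

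\begin{lem}\label{lem:net}
Unsolvability of networks is $\cc{PSPACE}$-hard for $\imp$, $\cc{EXP}$-hard for $\horn$, and $\cc{coNEXP}$-hard for $\nand$. The existence of a blocking map is $\cc{NEXP}$-hard for $\horn$ and $\SigE$-hard for $\nand$.
\end{lem}

\subsection{Axioms}

Take variables $c_0,\dots,c_9$ and $d_1,\dots,d_8$. Let $d_0$ stand for $c_0$, and $d_9$ for the constant $1$. For $1\leq s\leq9$ put $\sigma_s=Ac_s\land\neg Ad_{s-1}$, and put $\mu=Ad_1\land\neg Ac_2$. These formulas will divide the worlds into sorts. Let
\[
\kappa=\bigwedge_{s=1}^9\Big(K\big(Ad_s\leftrightarrow(Ad_{s-1}\lor Ac_s)\big)\ \land\ \Diamond\sigma_s\ \land\ \Diamond(Ad_{s-1}\land\neg Ac_s)\Big).
\]
A \emph{splitting} of a region is a pair of incomparable regions whose union it is. At a world of a cluster that is aware of its variables, $\kappa$ says that $\{[d_{s-1}],[c_s]\}$ is a splitting of $[d_s]$ for each $s$.

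Sorts $2$ to $6$ will carry the constraints
\[
\rho_2=\rho_3=q_1,\qquad \rho_4=\neg q_1,\qquad \rho_5=(q_1\leftrightarrow q_2)\land(q_1\leftrightarrow q_3),\qquad \rho_6=\rho .
\]
The axioms are
\begin{align*}
\alpha_\rho&=\Big(\big(\kappa\land\bigwedge_{j=1}^3K(\sigma_{6+j}\to Aq_j)\big)\ \to\ \Diamond\bigvee_{s=2}^6(\sigma_s\land\neg\rho_s)\Big)^A,\\
\eta&=\Big(\big(\kappa\land\Diamond(\sigma_2\land Aq)\land\Diamond(\sigma_3\land Aq)\big)\ \to\ \Diamond(\mu\land Aq)\Big)^A,\\
\beta&=\Big(\bigvee_{0\leq i<j\leq20}K(Ap_i\leftrightarrow Ap_j)\Big)^A .
\end{align*}
The first says that if each $q_j$ lies within the awareness of sort $6+j$, then some world violates its constraint. The second will keep the two addresses of a label from both being chosen. The third allows at most twenty regions among the formulas a world is aware of.

\begin{thm}\label{thm:lower}
Each of the following logics lies between $\ax{T5A}$ and $\ax{S5A}$, and so has exactly the partitional frames. Each is complete for the class shown.
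\[
\begin{array}{ll}
\ax{T5A}+\alpha_{\imp}+\beta & \cc{PSPACE}\\
\ax{T5A}+\alpha_{\horn}+\beta & \cc{EXP}\\
\ax{T5A}+\alpha_{\nand}+\beta & \cc{NEXP}\\
\ax{T5A}+\alpha_{\horn}+\eta & \cc{coNEXP}\\
\ax{T5A}+\alpha_{\nand}+\eta\qquad & \PiE
\end{array}
\]
In particular, the bound of Theorem \ref{thm:upper} is attained.
\end{thm}

The inclusions follow from \eqref{eq:ka}. In $\ax{S5A}$, the guards of $\alpha_\rho$ and $\eta$ imply $KAc_0$, hence $K\neg\sigma_1$, hence $\neg\kappa$. The guard of $\beta$ implies $K(Ap_0\leftrightarrow Ap_1)$. Hardness will follow from Propositions \ref{prop:read} and \ref{prop:build}. Membership follows from Theorem \ref{thm:upper} for the last logic and from Proposition \ref{prop:match} for the others.

\subsection{From Clusters to Networks}

Fix a network $G$. Take three blocks $x^1,x^2,x^3$ of $m$ variables each, so that each world spells out three addresses. Expressions such as $x^1=a_\top$ abbreviate the obvious propositional formulas. Using a block $z$ with one variable for each gate of the circuit, we obtain in polynomial time a propositional formula $\Gamma(x^1,x^2,x^3,z)$ that can be satisfied by a choice of $z$ iff $(x^1,x^2,x^3)\in G$. Finally take variables $y_{i,0},y_{i,1}$ for $1\leq i\leq m-2$. For $b\in\{0,1\}$ and $j\in\{1,2,3\}$ let
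\begin{align*}
D_1&=\bigvee_i(\neg Ay_{i,0}\land\neg Ay_{i,1}),\\
D_{2+b}&=(x^1=a_\top)\lor\Big((x^1_1x^1_2=0b)\land\bigwedge_i\big((x^1_{i+2}\to Ay_{i,1})\land(\neg x^1_{i+2}\to Ay_{i,0})\big)\Big),\\
D_4&=(x^1=a_\bot),\qquad D_5=(x^1=x^2=x^3),\qquad D_6=\Gamma,\qquad D_{6+j}=\bigwedge_{i=1}^m Ax^j_i,
\end{align*}
and set
\[
\phi_G=\kappa\land K(\mu\to D_1)\land\bigwedge_{s=2}^9K(\sigma_s\to D_s).
\]
Let $\phi^-_G$ be the result of replacing each $Ay_{i,b}$ by $\neg1$. In $\phi_G^-$, the formula $D_1$ becomes a tautology, and $D_2$ and $D_3$ become equivalent to $x^1=a_\top$. Both formulas are computable from $G$ in polynomial time.

\begin{prop}\label{prop:read}
If $\phi_G$ is true somewhere in a cluster that supports $\alpha_\rho$ and $\eta$, then some map blocks $G$. If $\phi^-_G$ is true somewhere in a cluster that supports $\alpha_\rho$, then $G$ has no solution.
\end{prop}

\begin{proof}
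Let $\phi_G$ be true at $r$. Each of its variables occurs in a conjunct of the form $K\psi$, so $r$ is aware of them all. Hence the guards of the instances used below hold at $r$.

For $b\in\{0,1\}$, let $P_b$ be the set of labels $\ell$ such that some world satisfies $\sigma_{2+b}$ and $x^1=0b\ell$. By $D_{2+b}$, such a world is aware of $\psi_\ell=\bigwedge_i y_{i,\ell_i}$. Suppose $\ell\in P_0\cap P_1$. Then $\eta$, with $\psi_\ell$ substituted for $q$, yields a world satisfying $\mu\land A\psi_\ell$, contrary to $D_1$. So $P_0$ and $P_1$ are disjoint, and we may choose $h$ to be $0$ on $P_0$ and $1$ on $P_1$.

Suppose $g$ is a solution with $g(0\,h(\ell)\,\ell)=1$ for all $\ell$. In $\alpha_\rho$, substitute for $q_j$ a propositional formula in the variables $x^j$ that computes $g(x^j)$. Its length does not matter. By $D_{6+j}$ the antecedent holds at $r$. So for some $2\leq s\leq6$ there is a world that satisfies $\sigma_s$, hence $D_s$, at which $\rho_s(g(x^1),g(x^2),g(x^3))$ fails. We check that this is impossible.
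\begin{itemize}
\item If $s=2+b$ with $b\in\{0,1\}$, then $x^1$ is $a_\top$ or $0b\ell$ with $h(\ell)=b$. So $g(x^1)=1$.
\item If $s=4$, then $g(x^1)=g(a_\bot)=0$.
\item If $s=5$, the three addresses coincide.
\item If $s=6$, the three addresses form a triple of $G$.
\end{itemize}
Hence $h$ blocks $G$. For $\phi_G^-$, apply the same substitution to an arbitrary solution $g$. In the first case $x^1$ is now always $a_\top$, so neither $h$ nor $\eta$ is needed.
\end{proof}

\subsection{From Networks to Clusters}

In the other direction we must verify every instance of the axioms, including those that substitute unintended formulas for the $c_s$ and $d_s$.

\begin{prop}\label{prop:build}
If some map blocks $G$, then $\phi_G$ is true somewhere in a cluster that supports $\alpha_\rho$ and $\eta$. If $G$ has no solution, then $\phi^-_G$ is true somewhere in a cluster that supports $\alpha_\rho$ and $\beta$.
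\end{prop}

\begin{proof}
Let $h$ block $G$. We define a cluster over $\PP(\phi_G)$ as a disjoint union $U=\{r\}\cup W_0\cup\dots\cup W_9$. The world $r$ is aware of every variable. A world in $W_s$ is aware of $c_s$, of $d_t$ for $t\geq s$, and of no other variables except as listed below. Variables are false unless specified.
\begin{itemize}
\item $W_0$ has one world.
\item $W_1$ has one world with no further awareness. For each $1\leq i\leq m-2$ it also has a world $e_i$, aware of all the $y$-variables except $y_{i,0}$ and $y_{i,1}$.
\item $W_{2+b}$, for $b\in\{0,1\}$, has one world with $x^1=a_\top$. For each $\ell$ with $h(\ell)=b$ it also has a world with $x^1=0b\ell$, aware of $y_{i,\ell_i}$ for every $i$.
\item $W_4$ has one world, with $x^1=a_\bot$.
\item $W_5$ has, for each address $a$, a world with $x^1=x^2=x^3=a$.
\item $W_6$ has, for each triple of $G$, a world that spells out this triple and a $z$ satisfying $\Gamma$.
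\item $W_{6+j}$, for $j\in\{1,2,3\}$, has one world, aware of the variables $x^j$.
\end{itemize}
Then $[c_s]=\{r\}\cup W_s$ and $[d_s]=\{r\}\cup W_0\cup\dots\cup W_s$. So $\sigma_s$ defines $W_s$, $\mu$ defines $W_0\cup W_1$, and $\phi_G$ is true at $r$.

\begin{lem}\label{lem:rigid}
Suppose an instance of $\kappa$, with $c_s'$ and $d_s'$ in place of $c_s$ and $d_s$, is true at some world of $U$. Then $[c'_s]=[c_s]$ for $s\geq2$ and $[d'_s]=[d_s]$ for $s\geq1$.
\end{lem}

\begin{proof}
\renewcommand{\qedsymbol}{$\bigstar$}
Each $W_s$ contains a world $w_s$ that is aware of no $y$-variable. The variables $x^j$ have the region $[c_{6+j}]$. So every variable of which $w_s$ is aware has its region in the chain
\[
[c_s]\subseteq[d_s]\subseteq[d_{s+1}]\subseteq\dots\subseteq[d_9]=U,
\]
and these are therefore the only regions that contain $w_s$.

Both members of a splitting are proper subsets of their union. So $[c_s]$ has no splitting, because the member containing $w_s$ would include $[c_s]$. Now consider a splitting of $[d_s]$ with $s\geq1$. The member containing $w_s$ must be $[c_s]$. The other member contains $w_0$, so it is $[d_t]$ for some $t<s$. It also contains $w_{s-1}$, so $t=s-1$. Hence $\{[d_{s-1}],[c_s]\}$ is the only splitting of $[d_s]$.

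The instance of $\kappa$ says that $\{[d'_{s-1}],[c'_s]\}$ is a splitting of $[d'_s]$ for $1\leq s\leq9$. We have $[d_9']=[1]=[d_9]$. Suppose $[d'_s]=[d_s]$ with $s\geq2$. Then $\{[d'_{s-1}],[c'_s]\}=\{[d_{s-1}],[c_s]\}$. Since $[d'_{s-1}]$ has a splitting and $[c_s]$ has none, $[d'_{s-1}]=[d_{s-1}]$ and $[c'_s]=[c_s]$. The lemma follows by downward induction.
\end{proof}

Consider an instance of $\eta$ or $\alpha_\rho$ whose guard and antecedent hold at some world. By Lemma \ref{lem:rigid}, the corresponding instances of $\sigma_2,\dots,\sigma_9$ and $\mu$ still define $W_2,\dots,W_9$ and $W_0\cup W_1$.

For $\eta$, let $\psi$ replace $q$. Some world of $W_2$ and some world of $W_3$ are both aware of $\psi$. So $\psi$ contains only $y$-variables and variables among $d_3,\dots,d_8$. Either one of the two worlds is aware of no $y$-variable, or they carry labels on which $h$ differs, and these labels differ in some position. In both cases there is an $i$ such that neither $y_{i,0}$ nor $y_{i,1}$ occurs in $\psi$. Then $e_i$ is aware of $\psi$, and the consequent holds.

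For $\alpha_\rho$, let $\psi_j$ replace $q_j$. The world of $W_{6+j}$ is aware of $\psi_j$, so the variables of $\psi_j$ are among $x^j$, $c_{6+j}$, $d_7$ and $d_8$. The worlds of $W_2\cup\dots\cup W_6$ agree on the awareness of all these variables, and on the truth values of the last three. On these worlds, therefore, the truth value of $\psi_j$ is a function $g_j(x^j)$ of the $j$th address alone. This function is total, because every address occurs in $W_5$.

Suppose the consequent fails, so that every world of $W_s$ meets its constraint $\rho_s$ for $2\leq s\leq 6$. By $W_5$, the three functions $g_j$ are a single function $g$. By $W_2$, $W_4$ and $W_6$, it is a solution. By $W_2$ and $W_3$, it satisfies $g(0\,h(\ell)\,\ell)=1$ for all $\ell$. This contradicts the choice of $h$, and proves the first assertion.

For the second, let $G$ have no solution. Omit from the construction the $y$-variables, the worlds $e_i$, and the worlds of $W_2\cup W_3$ that carry labels. Then $\phi^-_G$ is true at $r$, and Lemma \ref{lem:rigid} holds with the same proof. A false instance of $\alpha_\rho$ would again yield a solution. The regions are now $\{r\}$, the ten sets $[c_s]$, and $[d_1],\dots,[d_9]$. There are twenty of them, so the cluster supports $\beta$.
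\end{proof}

By Lemma \ref{lem:cluster}, the two propositions give
\begin{align*}
\neg\phi_G\notin\ax{T5A}+\alpha_\rho+\eta&\iff\text{some map blocks }G,\\
\neg\phi^-_G\notin\ax{T5A}+\alpha_\rho+\beta&\iff G\text{ has no solution}.
\end{align*}
With Lemma \ref{lem:net}, this proves all five hardness claims of Theorem \ref{thm:lower}.

\subsection{Matching Bounds}

\begin{prop}\label{prop:match}
The first four logics of Theorem \ref{thm:lower} belong to the classes shown.
\end{prop}

\begin{proof}
Let $Q=\PP(\phi)$ and $n=|Q|$. By Lemma \ref{lem:cluster} we need only consider clusters that are sets of types, and so have at most $4^n$ worlds.

A \emph{pattern} assigns a subset of $Q$ to each variable of an axiom. There are $2^{O(n)}$ patterns. Each instance has a pattern, given by the sets of variables of the substituted formulas. Whether an instance of $\eta$ or $\beta$ is valid in $U$ depends only on its pattern and on the family $\{\aw(u)\mid u\in U\}$. The same data determine whether the guard and antecedent of an instance of $\alpha_\rho$ hold together at some world. Call the pattern \emph{active} if they do.

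Take an active pattern that assigns $S_j$ to $q_j$. Its \emph{system} has a Boolean unknown $(j,\tau)$ for each $j\in\{1,2,3\}$ and each $S_j$-type $\tau$. For each $2\leq s\leq6$ and each world $u$ satisfying $\sigma_s$ under the pattern, the system imposes $\rho_s$ on the three unknowns given by the $S_j$-types of $u$. Formulas with set of variables $S_j$ express exactly the functions of the $S_j$-type. Hence $U$ supports $\alpha_\rho$ iff no active pattern has a solvable system.

For $\rho=\horn$, the systems are equivalent to sets of Horn clauses and can be solved in time $2^{O(n)}$. Guessing $U$ therefore puts $\ax{T5A}+\alpha_\horn+\eta$ in $\cc{coNEXP}$.

Now let $\Lambda=\ax{T5A}+\alpha_\rho+\beta$. We show that the cluster can be given a short description. Let $\mathcal A$ be a family of at most $2^{20}$ subsets of $Q$, and $H$ a set of subformulas of $\phi$. Define the \emph{$H$-value} of a subformula at a type by the usual clauses, except that $K\psi$ is true iff $A\psi$ is true and $\psi\in H$. Let $U(\mathcal A,H)$ consist of all types with awareness set in $\mathcal A$ at which every member of $H$ has $H$-value true. Call the non-empty clusters of this form \emph{candidates}.

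Suppose $\phi\notin\Lambda$, and take $U$ and $r$ from Lemma \ref{lem:cluster}. By $\beta$, the variables in $\aw(r)$ have at most twenty distinct regions, and no world is aware of any other variable. So $\mathcal A=\{\aw(u)\mid u\in U\}$ has at most $2^{20}$ members. Let $H$ be the set of subformulas of $\phi$ true throughout $U$. On $U$, truth agrees with the $H$-value, so $U\subseteq U(\mathcal A,H)$.

By induction, truth in $U(\mathcal A,H)$ also agrees with the $H$-value. Indeed, if this holds for $\psi$, then $\psi$ is true everywhere when $\psi\in H$, and false at some world of $U$ when $\psi\notin H$. So $\phi$ is false at $r$ in $U(\mathcal A,H)$. This cluster has the same awareness sets as $U$. It therefore supports $\beta$ and has the same active patterns, whose systems have only gained constraints. So it supports $\alpha_\rho$.

Thus $\phi\notin\Lambda$ iff some candidate refutes $\phi$, supports $\beta$, and has no active pattern with a solvable system. Candidates and patterns have descriptions of polynomial length. By enumerating types, one can test in polynomial space whether a candidate refutes $\phi$, whether it supports $\beta$, whether a pattern is active, and whether a given constraint belongs to its system.

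For $\imp$, a system consists of implications and prescribed values. It is unsolvable iff a chain of implications leads from an unknown prescribed $1$ to one prescribed $0$. By Savitch's theorem this can be tested in polynomial space, so $\Lambda\in\cc{PSPACE}$. For $\horn$, all the systems can be solved in exponential time, so $\Lambda\in\cc{EXP}$. For $\nand$, we certify $\phi\in\Lambda$ by listing, for every candidate that refutes $\phi$ and supports $\beta$, an active pattern and a solution of its system. The list has exponential length, so $\Lambda\in\cc{NEXP}$.
\end{proof}

This completes the proof of Theorem \ref{thm:lower}.

\section{Introspection}

Much of the literature on unawareness assumes that the agent knows what she is aware of. This is so in the models of Modica and Rustichini \cite{MR} and of Heifetz, Meier and Schipper \cite{HMS}, and in Halpern's propositionally determined structures \cite{H01}. The original structures of Fagin and Halpern \cite{FH} do not require it. This literature concentrates on particular axiom systems, and Lemma \ref{lem:cluster} is a completeness result of the kind familiar there. On the algebraic side, Bonzio, Vergottini and Zamperlin \cite{BVZ} prove representation theorems for related modal algebras with local Boolean domains, in a language with an additional connective for classical truth. We know of no published complexity bounds for arbitrary axiomatic extensions in either setting.

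The closest result is the classical one of Halpern and R\^ego \cite{HRgap}, who identify negative introspection as the reason that some epistemic logics are no harder than propositional logic. Under relative truth, $\ax T$ and $\ax{5A}$ together do not give this guarantee for their extensions. By Proposition \ref{prop:frames}, adding $\ax 4$ restores it, although $\ax 4$ is redundant in the classical case.

The axioms of Theorem \ref{thm:lower} were designed for the reduction, and we do not propose them as epistemic principles. They show that no better bound than Theorem \ref{thm:upper} can be inferred from the frames of a logic. Nor can it be inferred from the Boolean algebras of the logic. In an MRBA with one domain, $A\phi$ always takes the value $1$, so every logic between $\ax{T5A}$ and $\ax{S5A}$ has the ordinary $\ax{S5}$ algebras as its one-domain algebras.

Finally, reaching the second level depends on what the domains contain, and not only on how they are arranged. Suppose $\ax{T5A}$ is extended by finitely many axioms $\chi^A$ in which each variable $p$ occurs in $\chi$ only as $Ap$. Then support can be checked pattern by pattern, as it was for $\eta$ and $\beta$, and the logic is in $\cc{coNEXP}$. Unless $\cc{NEXP}=\SigE$, guarded axioms that attain the bound must therefore quantify, as $\alpha_\rho$ does, over the events inside a domain.

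\appendix

\section{Canonical Models}\label{app:can}

We use a canonical model whose worlds have varying languages, as in the appendix of \cite{P}. Fix a consistent logic $\Lambda$ and a set $Q$ of $n$ variables. A world is a maximal $\Lambda$-consistent subset $w$ of $\LL(S)$, for some $S\subseteq Q$. Put $\lang(w)=S$, $\val(w)=S\cap w$, and
\[
a(w)=\{p\in S\mid Ap\in w\},\qquad k(w)=\{\psi\mid K\psi\in w\}.
\]
Let $wRv$ iff $\lang(v)=a(w)$ and $k(w)\subseteq v$. For $S'\subseteq S$, the restriction $w|S'=w\cap\LL(S')$ is again a world.

The following belong to $\ax{AM}$:
\begin{gather*}
A\psi\leftrightarrow\bigwedge_{p\in\PP(\psi)}Ap,\qquad K\psi\to A\psi,\qquad K1,\qquad\neg K\neg1,\\
(K\chi\land K\psi)\to K(\chi\land\psi),\qquad (K\chi\land K(\chi\to\psi))\to K\psi .
\end{gather*}
With the rule from $\phi$ to $A\phi\to K\phi$, they show that $k(w)$ is a consistent subset of $\LL(a(w))$, closed under $\Lambda$-consequence within that language. By Lindenbaum's lemma, $R(w)$ is non-empty and its intersection is $k(w)$. Hence $\aw(w)=a(w)$, and by induction a formula defined at $w$ is true there iff it belongs to $w$. So every non-empty set of worlds closed under $R$ is a model that supports $\Lambda$.

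From now on let $\Lambda$ contain $\ax{5A}$.

\begin{lem}\label{lem:euclid}
Let $u,v\in R(w)$ and $K\psi\in v$. Then (a) $K\psi\in w$, and (b) if $A\psi\in u$ then $K\psi\in u$.
\end{lem}

\begin{proof}
(a) Since $\lang(v)=a(w)$, we have $A\psi\in w$. If $K\psi\notin w$, then $\ax{5A}$ gives $K\neg K\psi\in w$, so $\neg K\psi\in v$, a contradiction. (b) If $A\psi\in u$ and $K\psi\notin u$, then $\ax{5A}$ gives $K\neg K\psi\in u$. By (a), $K\neg K\psi\in w$, and again $\neg K\psi\in v$.
\end{proof}

By (b), two successors of $w$ with the same $\val$ and $\aw$ contain the same formulas $K\psi$, and so are equal. Hence $|R(w)|\leq4^n$.

\begin{proof}[Proof of Lemma \ref{lem:small}]
Let $Q=\PP(\phi)$, and choose a world $w$ containing $\neg\phi$. For $u\in R(w)$ put
\[
Z_u=\{\,y|S\ :\ y\in R(u),\ S\subseteq a(u)\,\}.
\]
This set includes $R(u)$, and we claim that it is closed under $R$. First, $u'=u|a(u)$ belongs to $R(u)$. For if $K\psi\in u$, then $K\psi\in w$ by Lemma \ref{lem:euclid}(a), so $\psi\in u$ and hence $\psi\in u'$.

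Let $x=y|S\in Z_u$ and $z\in R(x)$, so that $\lang(z)=S\cap a(y)$. Suppose $z\cup k(u)$ is inconsistent. Then $K\neg\zeta\in u$ for some $\zeta\in z$, and so $K\neg\zeta\in u'$. Since $A\neg\zeta\in y$, Lemma \ref{lem:euclid}(b), applied to $y,u'\in R(u)$, gives $K\neg\zeta\in y$. Then $K\neg\zeta\in x$ and $\neg\zeta\in z$, which is absurd. So $z\cup k(u)$ extends to a member of $R(u)$, of which $z$ is a restriction. This proves the claim.

The union of $\{w\}$, $R(w)$ and the sets $Z_u$ is therefore closed under $R$. It has at most $1+4^n+4^n\cdot4^n\cdot2^n\leq3\cdot32^n$ worlds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
A cluster that supports the axioms supports $\Lambda$, by Lemma \ref{lem:support}. This gives one direction.

For the other, we begin with a construction that works for every logic containing $\ax{T5A}$. Let $w$ be a world with language $Q$, and put $S=a(w)$. By $\ax T$, the world $r=w|S$ belongs to $R(w)$. Make $U=R(w)$ a cluster over $Q$ by giving $u$ the awareness set $a(u)$ and the valuation $\val(u)\cup(\val(w)\setminus S)$. Distinct worlds have distinct types, and $a(u)\subseteq S=a(r)$.

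For $\psi\in\LL(S)$ and $u\in U$, we have $K\psi\in u$ iff $A\psi\in u$ and $\psi$ belongs to every member of $U$. From left to right, use Lemma \ref{lem:euclid}(a). From right to left, $K\psi\in w$, so $K\psi\in r$, and Lemma \ref{lem:euclid}(b) applies. By induction, a formula of $\LL(S)$ is true at $u$ in the cluster iff it belongs to $u$. A formula $A\psi$ or $K\psi$ with a variable outside $S$ is false throughout $U$ and does not belong to $w$. It follows that a formula of $\LL(Q)$ is true at $r$ iff it belongs to $w$.

Now let $Q=\PP(\phi)$ and $\neg\phi\in w$, so that $\phi$ is false at $r$. An instance of a guarded axiom that lies in $\LL(S)$ belongs to every $u\in U$. Any other instance in $\LL(Q)$ has a guard that is false throughout $U$. So $U$ supports the axioms.
\end{proof}

\section{Remaining Proofs}\label{app:other}

\begin{proof}[Proof of Lemma \ref{lem:support}]
The validities of an MRBA contain $\ax{AM}$ by (P1), and are closed under substitution. If $\phi$ is valid, then $A\phi$ and $K\phi$ always take the same value, so $A\phi\to K\phi$ is valid. Let $\phi$ and $\phi\to\psi$ be valid, and let $\psi$ take the value $X$ under some assignment. Reassign $1$ to the variables that do not occur in $\psi$. The local top of the value of a formula is the meet of those of its variables. So $\phi$ now takes a value $1_Y\geq1_X$, and $\phi\to\psi$ takes the value $\neg(1_Y\land\neg X)=X$. Hence $X$ is a local top.

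Given a model over $Q$, the events of the formulas of $\LL(Q)$, together with $(\emptyset,\emptyset)$, form a subalgebra of the concrete MRBA. If some variable of $\xi$ is assigned $(\emptyset,\emptyset)$, then $\xi$ takes that value, which is a local top. By (P2), the values of $\xi$ under the remaining assignments are the events of its instances in $\LL(Q)$. So $\xi$ is valid in the subalgebra iff the model supports it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frames}(ii)]
The non-modal members of a consistent logic are exactly the tautologies, as one sees by substituting constants. This gives $\cc{coNP}$-hardness. If $\phi\notin\ax{T5A}$, take a cluster refuting it. Keep one world where $\phi$ fails and, for each subformula that fails somewhere, one world where it does. The truth values of subformulas at the retained worlds do not change. So $\ax{T5A}\in\cc{coNP}$.

Let $\Lambda\supseteq\ax{S5A}$ be consistent. By \eqref{eq:ka}, every world of the cluster built from $w$ in the proof of Lemma \ref{lem:cluster} has awareness set $S=a(w)$. On $\LL(S)$, that cluster is therefore an ordinary $\ax{S5}$ model in which every $A\psi$ is true. Define two sets of $A$-free formulas:
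\[
\Lambda_1=\{\chi\mid A\chi\to\chi\in\Lambda\},\qquad \Lambda_0=\{\chi\mid(\neg Ap\land A\chi)\to\chi\in\Lambda\text{ for }p\notin\PP(\chi)\}.
\]
By the preceding remark both contain $\ax{S5}$. Both are closed under substitution. Both are closed under modus ponens, since we may first substitute $1$ for the variables absent from the conclusion. By Scroggs's theorem \cite{Scroggs}, a set with these properties is $\ax{S5}$, the logic of a finite frame with universal relation, or the set of all formulas. There are countably many such sets, and each is in $\cc{coNP}$.

Given $\phi$, let $Q=\PP(\phi)$. For $S\subseteq Q$ and $\tau:Q\setminus S\to\{1,\neg1\}$, put
\[
\delta_{S,\tau}=\bigwedge_{p\in S}Ap\ \land\bigwedge_{p\in Q\setminus S}\big(\neg Ap\land(p\leftrightarrow\tau(p))\big).
\]
Obtain $\phi_{S,\tau}$ from $\phi$ in three steps. Replace by $\neg1$ each maximal subformula $A\psi$ or $K\psi$ with a variable outside $S$. Replace each remaining $p\notin S$ by $\tau(p)$. Replace each remaining $A\psi$ by $1$. The clusters just described show that every world with language $Q$ contains $\delta_{S,\tau}\to(\phi\leftrightarrow\phi_{S,\tau})$, so this formula is in $\Lambda$. The disjunction of the $\delta_{S,\tau}$ is a tautology. Hence $\phi\in\Lambda$ iff $\delta_{S,\tau}\to\phi_{S,\tau}\in\Lambda$ for all $S$ and $\tau$.

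The last condition is equivalent to $\phi_{S,\tau}\in\Lambda_1$ when $S=Q$, and to $\phi_{S,\tau}\in\Lambda_0$ otherwise. It clearly follows from these memberships. For the converse, substitute $1$ for the variables of $S$ absent from $\phi_{S,\tau}$, and substitute $p_0\lor\neg p_0$ or its negation, according to $\tau$, for the variables outside $S$, where $p_0$ is fresh. So $\Lambda$ is determined by the pair $(\Lambda_0,\Lambda_1)$ and is in $\cc{coNP}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
For $\imp$, give the configurations of a polynomial-space machine addresses other than $a_\top$ and $a_\bot$. Draw an edge for each step of the machine, one from $a_\top$ to the initial configuration, and one from each accepting configuration to $a_\bot$. Let $G$ consist of the triples $(a,a,c)$ with an edge from $a$ to $c$. It has no solution iff the machine accepts.

For the rest we use the standard certificate description of the exponential hierarchy (see, e.g., \cite{Mal}). A language is in $\SigE$ iff it has the form $\{e\mid\exists u\,\forall v\ M(e,u,v)\}$, where $u$ and $v$ are bit strings of length $2^{\mathrm{poly}(|e|)}$ and $M$ is decidable in deterministic time $2^{\mathrm{poly}(|e|)}$. Omitting $v$, $u$, or both gives $\cc{NEXP}$, $\cc{coNEXP}$, or $\cc{EXP}$.

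The tableau construction turns $M(e,\cdot,\cdot)$ into a circuit whose nodes have names of polynomial length and whose wiring is computable in time polynomial in $|e|$ \cite[Chapter 20]{Pap}. Local replacements put it in either of two forms: with NAND gates only, or, by computing each node along with its negation, with AND and OR gates over the inputs and their negations. Give the constants $1$ and $0$ the addresses $a_\top$ and $a_\bot$. Index the bits of $u$ by labels, adding unused bits if necessary, and give $u_\ell$ the address $01\ell$ and its negation the address $00\ell$. Give all other nodes further distinct addresses beginning with $1$. Let $o$ be the address of the output.

For $\nand$, let $G$ contain $(a,b,c)$ for each gate $c$ with inputs $a$ and $b$, the triples $(01\ell,01\ell,00\ell)$, and $(o,o,a_\top)$. On the nodes, the solutions are exactly the evaluations of the circuit with output $0$. The condition $g(0\,h(\ell)\,\ell)=1$ says that $u_\ell=h(\ell)$. So $h$ blocks $G$ iff $M(e,h,v)$ holds for all $v$. If $u$ is absent, $G$ has no solution iff $M(e,v)$ holds for all $v$.

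For $\horn$, the string $v$ is absent and we use the second form. Let $G$ contain $(a,b,c)$ for each AND gate, $(a,a,c)$ and $(b,b,c)$ for each OR gate, and $(o,o,a_\bot)$. If the output on $u=h$ is $0$, the evaluation gives a solution with $g(0\,h(\ell)\,\ell)=1$ for all $\ell$. Conversely, any such solution is $1$ at every node that evaluates to $1$, so none exists if the output is $1$. Thus $h$ blocks $G$ iff $M(e,h)$ holds. If $u$ is absent too, $G$ has no solution iff $M(e)$ holds.

In each case $G$ is non-empty, and membership in $G$ is decidable in time polynomial in $|e|$. So a circuit presenting $G$ can be built in polynomial time.
\end{proof}

\end{document}
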